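# WHAT CAN THE EMPIRICAL ESTIMATOR OF THE REGULARITY INDEX CONVERGE TO?

Claude

*Autonomous unpublished manuscript*

The empirical estimator of Berlinet and Servien can be computed whether or not the underlying measure has a regularity index. We ask which limits it can have on a set of positive Lebesgue measure. In dimension $d\ge2$, every positive measurable function on the unit cube is the limit for some continuous density, provided that the bandwidths decrease to zero slowly enough. The convergence holds in measure for all such bandwidths, and almost everywhere for those lying on a geometric grid. On the line, a finite positive limit equals 2 almost everywhere, for every measure, if the bandwidths have increments $O(1/n)$, or if the ratio $\tau$ used by the estimator is rational and the bandwidths run through its negative powers. The result for $d\ge2$ rests on an approximation theorem for Euclidean ball averages with polynomial bounds.

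*Keywords:* regularity index, small ball probability, ball averages, convergence in measure

*Classification:* 62G05, 28A15, 44A12

## 1. INTRODUCTION

The regularity index of Beirlant, Berlinet and Biau [2] is the exponent of the second term in the expansion of a small ball probability. Berlinet and Servien [3] estimate it by comparing the empirical masses of three concentric balls, and prove consistency at any point where it exists. In their examples the value $1/2$ occurs at a single point. At the other points they consider, the index is 2, as Taylor's formula suggests.

Suppose now that the estimator is computed at many points and is seen to converge. Must the limit be 2 at most of them? There is a reason to think so. The difference between the ball averages of a density at two radii has integral zero, and its integral against a smooth function is of the order of the squared radius. A one-signed term of lower order must therefore be compensated somewhere, at every scale.

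We show that, for the usual bandwidths, the answer is yes on the line and no in every higher dimension. When $d\ge2$, the compensation can be confined to a set whose measure is a power of the radius, and the limit can be prescribed freely.

Section 2 fixes the notation and recalls related work. The theorems are stated in Section 3 and proved in Section 4. Section 5 contains two examples which show how far they can be improved.

## 2. NOTATION AND FORMER RESULTS

Let $\mu$ be a probability measure on $\mathbb R^d$ and $\mu_n$ the empirical measure of the first $n$ terms of an i.i.d. sequence $(X_i)$ with law $\mu$. Write $\lambda$ for Lebesgue measure, $B_\delta(x)$ for the open Euclidean ball, $V_d=\lambda(B_1(0))$ and $Q=[0,1]^d$. Set
$$\varphi_\delta(x)=\frac{\mu(B_\delta(x))}{V_d\delta^d},\qquad \varphi_{n,\delta}(x)=\frac{\mu_n(B_\delta(x))}{V_d\delta^d}.$$
The measure has regularity index $\alpha_x>0$ at $x$ if, for some $C_x\neq0$,
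$$\varphi_\delta(x)=\ell(x)+C_x\delta^{\alpha_x}+o(\delta^{\alpha_x})\qquad(\delta\downarrow0).\tag{1}$$
Given $\tau>1$ and positive bandwidths $\delta_n\to0$, put $D_\delta=\varphi_{\tau\delta}-\varphi_\delta$ and $D_{n,\delta}=\varphi_{n,\tau\delta}-\varphi_{n,\delta}$. The estimator of [3] is
$$\widehat\alpha_{n,x}=\frac1{\ln\tau}\ln\frac{D_{n,\tau\delta_n}(x)}{D_{n,\delta_n}(x)}$$
when the ratio is defined and exceeds 1, and is 0 otherwise.

**Theorem 2.1** ([3]). *Under (1), $\widehat\alpha_{n,x}\to\alpha_x$ in probability if $n\delta_n^{d+2\alpha_x}\to\infty$, and almost surely if $n\delta_n^{2(d+\alpha_x)}/\ln n\to\infty$.*

We shall not assume (1). Several results from real analysis are close in spirit to ours.

On the side of rigidity, Marcinkiewicz and Zygmund [8] and Stein and Zygmund [9] deduce differentiability almost everywhere from bounds on symmetric differences. Local fractional derivatives of non-integer order vanish at almost every point where they exist; see [4]. These results assume control at all small steps at each point of a set.

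On the side of flexibility, Marcinkiewicz [7] constructed continuous functions whose difference quotients converge almost everywhere to any given measurable function along a suitably chosen sequence of steps. Alberti [1] prescribes gradients off a small set, and Falconer [5] prescribes almost all projections of a set. In our problem the radii cannot be chosen, and one density has to serve all of them. Its ball averages are tied together by a Darboux equation (see [6]), so they form a strongly overdetermined family.

We borrow the Fourier slice theorem [6], and the device, familiar from Menshov's correction theorem, of multiplying by a function of mean zero which is close to 1 off a small set. I do not know of an earlier approximation theorem such as Lemma 4.2, or of earlier work on the limits of the estimator without (1).

## 3. THE POSSIBLE LIMITS OF THE ESTIMATOR

Call $(\delta_n)$ *sparse* if the number of its distinct values in $[2^{-k-1},2^{-k}]$ is bounded by a polynomial in $k$. Bandwidths rounded to a geometric grid are sparse.

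**Theorem 3.1. (Prescribed limit)** *Let $d\ge2$, let $\alpha:Q\to(0,\infty)$ be measurable, let $f_0$ be a positive continuous probability density on $Q$, and let $\varepsilon>0$. There is a positive continuous probability density $f$ on $Q$, with $\sup|f-f_0|\le\varepsilon$, for which the following holds.*

*Let $\tau>1$, $s>d$ and $\delta_n\to0$ satisfy $n\delta_n^s\ge\ln n$ for large $n$, and put $E_s=\{x\in Q:d+2\alpha(x)<s\}$. For samples from $f$:*

*(a) almost surely, $x\mapsto\widehat\alpha_{n,x}$ converges to $\alpha$ in Lebesgue measure on $E_s$;*

*(b) if $(\delta_n)$ is sparse, then $\widehat\alpha_{n,x}\to\alpha(x)$ almost surely, for almost every $x\in E_s$.*

The density does not depend on $\tau$ or on the bandwidths. If $\delta_n=n^{-o(1)}$, the conclusions hold on the whole cube. For a Lipschitz exponent we can prescribe the expansion itself.

**Theorem 3.2. (Prescribed expansion)** *Let $d$, $f_0$ and $\varepsilon$ be as above. Let $x\mapsto\alpha(x)>0$ and $x\mapsto C_x\ne0$ be Lipschitz on $Q$. There are $\gamma>0$ and a positive Hölder continuous probability density $f$ on $Q$, with $\sup|f-f_0|\le\varepsilon$, such that for every sufficiently small $\delta$,*
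$$\lambda\left\{x\in Q:\ \left|\varphi_\delta(x)-f(x)-C_x\delta^{\alpha(x)}\right|>\delta^{\alpha(x)+\gamma}\right\}\le\delta^\gamma.\tag{2}$$

By the Borel–Cantelli lemma, (1) then holds almost everywhere along any sequence of radii $r_k$ with $\sum r_k^\gamma<\infty$. The exceptional set in (2) moves with $\delta$, and we do not assert (1) along all radii at a fixed point.

On the line even a weak form of convergence determines the limit.

**Theorem 3.3. (The line)** *Let $\mu$ be any probability measure on $\mathbb R$ and let $\delta_n\to0$. Assume that either*

*(i) $\tau>1$ is arbitrary and $|\delta_{n+1}-\delta_n|=O(1/n)$, or*

*(ii) $\tau>1$ is rational and $(\delta_n)$ takes the value $\tau^{-k}$ for every large integer $k$.*

*Let $E\subset\mathbb R$ be bounded and measurable, and let $\alpha:E\to(0,\infty)$ be measurable. If*
$$\int_E\mathbb P\big(|\widehat\alpha_{n,x}-\alpha(x)|>\eta\big)\,dx\to0\qquad\text{for all }\eta>0,\tag{3}$$
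*then $\alpha=2$ almost everywhere on $E$.*

Case (i) includes $\delta_n=n^{-b}$ with $b>0$. Each conclusion of Theorem 3.1 implies (3) on $E_s$, so both parts of that theorem fail for $d=1$. We do not settle case (ii) for irrational $\tau$, nor almost everywhere convergence for $\delta_n=n^{-b}$ when $d\ge2$.

## 4. PROOFS

Write $M_rg(x)$ for the average of $g$ over $B_r(x)$. "Periodic" means $\mathbb Z^d$-periodic. Put
$$\|g\|_L=\sup|g|+\operatorname{Lip}g,\qquad \|g\|_0=\int_Q\min(1,|g|)\,d\lambda.$$
The functional $\|\cdot\|_0$ is subadditive. It is bounded by the $L^1(Q)$ norm and by the measure of $\{g\ne0\}\cap Q$, and $\|ag\|_0\le a\|g\|_0$ for $a\ge1$. In the next two lemmas, constants $C$ depend only on $d$.

The first lemma shows that, in measure, a ball average can imitate a difference between two opposite points. For a unit vector $\theta$, set
$$S_{\theta,r}A(x)=\frac{A(x+r\theta)-A(x-r\theta)}r.$$

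**Lemma 4.1.** *Let $d\ge2$, let $N\ge2$ be an integer, and let $A$ be a complex periodic function with $\|A\|_L\le N$. For each $\theta$ there is a periodic $g$, supported within distance $1/N$ of the support of $A$, such that $\|g\|_L\le N^C$ and*
$$\|M_rg-S_{\theta,r}A\|_0\le1/N\qquad\text{for all }r\ge1/N.$$

*Proof of Lemma 4.1.* We use four small parameters $\sigma\gg h\gg1/L\gg h'$, where $L$ is an integer and $\sigma\le1/(4N)$. They are chosen at the end.

*The kernel.* Let $w_0$ be a smooth probability density on the unit sphere, supported within $N^{-3}$ of $\theta$, obtained by rescaling a fixed bump function. The function $w(\omega)=V_d(w_0(-\omega)-w_0(\omega))$ is odd, and $\int|w|\le C$.

Let $K$ be the tempered distribution with Fourier transform $-i|\xi|w(\xi/|\xi|)$, with the convention $\widehat u(\xi)=\int u(y)e^{-iy\cdot\xi}dy$. It is odd, homogeneous of degree $-d-1$ and smooth away from 0. Dyadic decomposition and integration by parts bound it there in terms of finitely many derivatives of $w$. Hence, for some $W=N^C\ge\|w\|_{C^1}$,
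$$|K(y)|+|y||\nabla K(y)|\le W|y|^{-d-1}.$$

Let $\beta$ be a smooth radial probability density supported in the unit ball, and let $\bar\beta$ be its one-dimensional marginal. A subscript $h$ denotes the mass-preserving dilation to scale $h$. Put $k_0=K*(\beta_h-\beta_{h'})$. By homogeneity and the preceding bound,
$$|k_0(y)|\le CW|y|^{-d-1},\qquad |k_0(y)|\le CWh|y|^{-d-2}\ \text{ for }|y|\ge2h,\qquad \|k_0\|_{C^1}\le CWh'^{-d-2}.$$
Since $w$ is odd, $\widehat{k_0}(t\omega)=-itw(\omega)\big(\widehat\beta(ht\omega)-\widehat\beta(h't\omega)\big)$ for all real $t$. The Fourier slice theorem therefore gives
$$\int_{y\cdot\omega>s}k_0(y)\,dy=w(\omega)\big(\bar\beta_h(s)-\bar\beta_{h'}(s)\big).\tag{4}$$
Multiply $k_0$ by a smooth radial cut-off equal to 1 on $B_{\sigma/2}(0)$ and supported in $B_\sigma(0)$. The resulting function $k$ is odd, and
$$\int|y|^2|k|\le CW\sigma,\qquad\int|y|\,|k-k_0|\le CWh/\sigma.\tag{5}$$

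*Its ball averages.* Let $r\ge1/N$ and write $x=(r+s)\omega$ with $|\omega|=1$. Since $\int k=0$, we have $M_rk(x)=0$ unless $|s|\le\sigma$. For $|s|,|y|\le\sigma$, the condition $y\in B_r(x)$ reads $s<y\cdot\omega-e$, where $e=e(y,\omega,r)\in[0,|y|^2/r]$. Also, every integrable $v$ of integral zero satisfies
$$\int_{\mathbb R}\Big|\int_{y\cdot\omega>s}v(y)\,dy\Big|\,ds\le\int|y||v(y)|\,dy.$$
Apply this to $v=k-k_0$ and integrate in polar coordinates. From (4) and (5) we get
$$M_rk=U_h-U_{h'}+U,\qquad U_h(x)=\frac{w(\omega)\bar\beta_h(s)}{V_dr^d},\qquad \|U\|_{L^1(\mathbb R^d)}\le\frac{CW}r\Big(\frac\sigma r+\frac h\sigma\Big).$$
Both $U_h$ and $U_{h'}$ have $L^1(\mathbb R^d)$ norm at most $C/r$.

*Discretization.* Divide $\mathbb R^d$ into cubes of side $1/L$. Let $\nu$ place at the centre of each cube the integral of $A$ over that cube, and put $g=k*\nu$. The total variation of $\nu$ in one period is at most $N$. Thus
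$$\|U*\nu\|_{L^1(Q)}\le CWN^3(\sigma+h/\sigma).\tag{6}$$
If $r>N^3$, each of $U_h*\nu$, $U_{h'}*\nu$ and $S_{\theta,r}A$ has $L^1(Q)$ norm at most $CN^{-2}$.

Suppose that $1/N\le r\le N^3$. The function $U_{h'}*\nu$ is supported on $L^d$ thin shells per period, so
$$\|U_{h'}*\nu\|_0\le CL^dN^{3(d-1)}h'.\tag{7}$$
Moving each point mass within its cube gives
$$\|U_h*\nu-U_h*A\|_{L^1(Q)}\le\frac{CN}L\|\nabla U_h\|_{L^1}\le\frac{CWN^2}{hL}.\tag{8}$$
Finally,
$$U_h*A(x)=\frac1{V_dr}\iint w(\omega)\bar\beta_h(s)(1+s/r)^{d-1}A(x-(r+s)\omega)\,ds\,d\omega,$$
and this differs from $S_{\theta,r}A(x)$ by at most $C(N^3h+N^{-2})$.

Choose $\sigma,h,1/L,h'$, in this order, as sufficiently large negative powers of $N$, with exponents depending only on $d$. Then (6), (7), (8) and the last error are all at most $CN^{-2}$. The assertions on the support and on $\|g\|_L$ follow from $g=k*\nu$. Replacing $N$ by a fixed power of $N$ absorbs the constant. □

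The next lemma is the main step. Although a periodic function and its ball averages have the same mean, the averages can follow any profile in $r$ off a small set.

**Lemma 4.2.** *Let $d\ge2$. There is an integer $p=p(d)\ge1$ with the following property. Let $N\ge2$ be an integer, and let $\psi:\mathbb R\to\mathbb R$ vanish outside $[2,8]$, with $\operatorname{Lip}\psi\le N$. There is a real periodic $g$, vanishing unless $\operatorname{dist}(y_1,\mathbb Z)\le2/N$, such that $\|g\|_L\le N^p$ and*
$$\|M_rg-\psi(r)\|_0\le C/N\qquad\text{for all }r>0.$$

*Proof of Lemma 4.2.* We approximate $t\psi(t)$ in measure by a sum of functions $A(x+t\theta)$, each $A$ being supported near the hyperplanes $y_1\in\mathbb Z$.

*Step 1.* Let $\phi:\mathbb R\to[0,1]$ be 1-periodic and $2N$-Lipschitz, equal to 1 within $1/(2N)$ of $\mathbb Z$ and to 0 beyond distance $1/N$. Put $v_j=\frac12+\frac j{8N}$ for $0\le j\le4N$. For $t\in[2,8]$, the points $z+tv_j$ have spacing at most $1/N$ and span a length at least 1. Hence $Z(z,t)=\sum_j\phi(z+tv_j)\ge1$. Define
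$$\tilde a_j(y,t)=\frac{\phi(y)\,t\psi(t)}{Z(y-tv_j,t)}\quad\text{for }t\in[2,8],$$
and $\tilde a_j=0$ for other $t$. Then $\|\tilde a_j\|_L\le N^C$ and $\sum_j\tilde a_j(x_1+tv_j,t)=t\psi(t)$ for all real $t$.

*Step 2.* Convolve each $\tilde a_j$ in its second variable with a Schwartz approximate identity whose Fourier transform is supported in $[-N^C,N^C]$. For a suitable $C$, this changes the sum by at most $N^{-2}/2$. Write each convolution as a Fourier integral. Given $R\ge8$, replace the integrals by Riemann sums with mesh $(NR)^{-C'}$.

We obtain at most $(NR)^C$ triples $(a_i,v_i,\omega_i)$ such that
$$\Big|\sum_ia_i(x_1+tv_i)e^{2\pi\mathrm i\omega_it}-t\psi(t)\Big|\le N^{-2}\qquad(|t|\le R).\tag{9}$$
Here each $a_i$ is 1-periodic and vanishes where $\phi$ does, and each $v_i$ is one of the $4N+1$ numbers of Step 1. Moreover,
$$\sum_i\|a_i\|_L\le\Gamma,\qquad|\omega_i|\le\Gamma,$$
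where the integer $\Gamma=N^C$ *does not depend on $R$*. We now fix
$$H=\Gamma N^6,\qquad R=N\Gamma H,\qquad m=100N^2\Gamma^2HR.$$

*Step 3.* Let $F_H$ be the Fejér kernel of period 1 and mean 1. Then
$$1-F_H(z)=\sum_{0<|l|<H}q_le^{2\pi\mathrm ilz},\qquad\sum_l|q_l|\le H,\qquad 0\le F_H(z)\le\frac1{4H\operatorname{dist}(z,\mathbb Z)^2}.$$
Put $u_i=(1-v_i^2)^{1/2}$ and multiply the $i$th term of (9) by $1-F_H(m(x_2+tu_i))$. Fix $t$. Outside a set of $x\in Q$ of measure at most $10/N$, all the arguments $m(x_2+tu_i)$ are at distance at least $N^{-2}$ from $\mathbb Z$. There the sum changes by at most $\Gamma N^4/H=N^{-2}$.

Because the frequency $l=0$ is absent, the factor $e^{2\pi\mathrm i\omega_it}$ can now be absorbed by a small rotation of the direction. Set
$$u_{il}=u_i+\frac{\omega_i}{lm},\qquad\theta_{il}=\big((1-u_{il}^2)^{1/2},u_{il},0,\dots,0\big),\qquad A_{il}(y)=q_la_i(y_1)e^{2\pi\mathrm ilmy_2}.$$
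We have $lm(x_2+tu_{il})=lm(x_2+tu_i)+\omega_it$. Since $v_i\ge1/2$, the first coordinate of $\theta_{il}$ is within $2\Gamma/m$ of $v_i$. Thus, for $|t|\le R$,
$$Y(x,t)=\sum_{i,l}A_{il}(x+t\theta_{il})$$
differs from the modified sum by at most $2\Gamma^2HR/m\le N^{-2}$. Altogether, for each $|t|\le R$, we have $|Y(x,t)-t\psi(t)|\le3N^{-2}$ outside a set of measure $10/N$. Also $|Y|\le\Gamma H$ everywhere.

*Step 4.* Since $\sum_{i,l}S_{\theta_{il},r}A_{il}(x)=(Y(x,r)-Y(x,-r))/r$, we get
$$\Big\|\sum_{i,l}S_{\theta_{il},r}A_{il}-\psi(r)\Big\|_0\le C/N\qquad(r\ge1/N).$$
For $r\le R$ this follows from Step 3 and $\psi(-r)=0$. For $r>R$ it follows from $\Gamma H/R=1/N$ and $\psi(r)=0$.

The number of pairs $(i,l)$ and the norms $\|A_{il}\|_L$ are at most $N^C$. Apply Lemma 4.1 to each $A_{il}$, with $N$ replaced by a sufficiently large fixed power of $N$. Add the resulting functions and take the real part. This gives $g$ with the required norm and support, and the required estimate for $r\ge1/N$. If $r<1/N$, then $\psi(r)=0$ and $M_rg$ vanishes unless $\operatorname{dist}(x_1,\mathbb Z)\le3/N$. □

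We next add these functions over all scales.

**Proposition 4.3.** *Let $d\ge2$ and $b(t)=b_0t^\kappa$, with $b_0\ge1$ and $\kappa\in\{0,1/4\}$. Let $\Phi:Q\times[1,\infty)\to\mathbb R$ be locally Lipschitz. Assume that $\operatorname{Lip}\Phi(\cdot,t)=O(t^2)$ and that, for every $x$ and almost every $t$,*
$$1/b(t)\le\partial_t\Phi(x,t)\le b(t).$$
*Put $\Psi_t=2^{-\Phi(\cdot,t)}$. For each $\varepsilon>0$ there is a continuous function $u$ on $Q$, with $\int_Qu=0$ and $|u|\le\varepsilon$, such that for all large $t$*
$$\Big\|\frac{M_{2^{-t}}u-u}{\Psi_t}-1\Big\|_0\le2^{-\gamma_0t/b(t)^2}.\tag{10}$$
*Here $u$ is extended by 0 outside $Q$, and $\gamma_0\in(0,1)$ depends only on $d$. If $\kappa=0$, then $u$ is Hölder continuous on $Q$.*

*Proof of Proposition 4.3.* Constants may now depend on $b_0$ and $\Phi$. With $p$ as in Lemma 4.2, put
$$c=\frac1{4(p+1)},\qquad N_k=\big\lceil2^{ck/b(k)}\big\rceil,\qquad n_k=\lceil N_k^{1/4}\rceil.$$
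Then
$$n_kN_k^p\le N_k^{p+1}\le C2^{k/(4b(k))}.\tag{11}$$

The *nodes of level $k$* are the numbers $s=k+i/n_k$ with $0\le i<n_k$. Let $\eta_s$ be the piecewise linear hat functions associated with the set of all nodes. For $s$ of level $k\ge2$, apply Lemma 4.2 with $N=N_k$ to $\psi(r)=\eta_s(k+2-\log_2r)$, extended by 0 to $r\le0$. Put $g_s(x)=g(2^{k+2}x)$. By periodicity,
$$\|M_{2^{-t}}g_s-\eta_s(t)\|_0\le C/N_k\qquad\text{for all }t.\tag{12}$$

Triangulate the cubic grid of mesh $\ell_k=2^{-k-2}N_k^{-p-1}$ in the standard way, and let $u_s$ be the piecewise affine interpolant of $\Psi_sg_s$. Then
$$|u_s-\Psi_sg_s|\le C\Psi_s/N_k,\qquad|u_s|\le C\Psi_sN_k^p,\tag{13}$$
and $u_s(x)=0$ unless $\operatorname{dist}(2^{k+2}x_1,\mathbb Z)\le3/N_k$.

Since $\Psi_s\le C2^{-k/b(k)}$, the sum of the $u_s$ of level $k$ is at most $C2^{-3k/(4b(k))}$ in absolute value. Its Lipschitz constant is at most $C/\ell_k\le C2^{5k/4}$. Let $u$ be the sum over all levels $k\ge k_0$, minus its mean. For large $k_0$ we have $|u|\le\varepsilon$. The two bounds show that $u$ is continuous, and Hölder continuous if $\kappa=0$.

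Fix a large $t$ and put
$$\delta=2^{-t},\qquad N=2^{ct/b(t)},\qquad J=\frac{ct}{8b(t)^2}.$$
Note that $N^{1/8}=2^{Jb(t)}\ge2^J$, and that $N_k\ge N^{1/2}$ for $k\ge t/2$. Discard the points within $\delta$ of $\partial Q$, which have measure at most $C\delta$. We estimate $\sum_s(M_\delta u_s-u_s)/\Psi_t$ in four ranges of levels.

*Levels $k\le t/2$.* All the $u_s$ of level $k$ are affine on $B_\delta(x)$, except for $x$ in a set of measure at most $C\delta/\ell_k$. An affine function equals its ball average. These levels therefore contribute at most $C2^{-3t/8}$ to $\|\cdot\|_0$.

*Levels $t/2<k\le t-J$.* All the $u_s$ of level $k$ vanish on $B_\delta(x)$, except for $x$ in a set of measure at most $C(2^{k-t}+1/N_k)$. The total contribution is at most $C2^{-J}+CtN^{-1/2}$.

*Levels $t-J<k\le2t$.* Here $\Psi_s\le N^{1/8}\Psi_t$, and $\Psi_s=\Psi_s(x)(1+O(t^2\delta))$ on $B_\delta(x)$. Also $u_s$ vanishes off a set of measure $C/N_k$. By (12) and (13),
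$$\Big\|\frac{M_\delta u_s-u_s-\eta_s(t)\Psi_s}{\Psi_t}\Big\|_0\le CN^{1/8}\big(N_k^{-1}+t^2\delta N_k^p\big).$$
By (11), these errors add up to at most $Ct(N^{-1/4}+2^{-t/4})$. The nodes with $\eta_s(t)\ne0$ belong to this range and lie within $N^{-1/8}$ of $t$. Hence
$$\sum_s\eta_s(t)\Psi_s/\Psi_t=1+O\big(b(t)N^{-1/8}\big).$$

*Levels $k>2t$.* On $B_\delta(x)$ we have $\Psi_s\le C2^{-k/(2b(k))}\Psi_t(x)$. By (11) and (13), the contribution is uniformly at most
$$C\sum_{k>2t}2^{-k/(4b(k))}\le C2^{-t/(8b(t))}.$$

Each of these errors is at most $Ct2^{-J}$. Since $J\ge c\sqrt t/(8b_0^2)$, (10) holds with $\gamma_0=c/9$. □

*Proof of Theorem 3.2.* Choose a positive probability density $f_1$, piecewise affine on a finite triangulation of $Q$, within $\varepsilon/2$ of $f_0$. Then $M_\delta f_1=f_1$ outside a set of measure $O(\delta)$.

Apply Proposition 4.3 with $\kappa=0$, $b_0$ large and $\Phi(x,t)=\alpha(x)t-\log_2|C_x|$, requiring $|u|\le\frac12\min(\varepsilon,\min f_1)$. Put $f=f_1\pm u$, according to the constant sign of $C_x$. Markov's inequality applied to (10) gives (2) for a sufficiently small $\gamma$. □

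*Proof of Theorem 3.1.* Take positive Lipschitz functions $\alpha_k$ converging to $\alpha$ almost everywhere. Starting from the constant 1 and repeating terms as necessary, we may assume that $k^{-1/4}\le\alpha_k\le k^{1/4}$ and $\operatorname{Lip}\alpha_k\le k$. Apply Proposition 4.3 with
$$b(t)=t^{1/4},\qquad\Phi(x,t)=\int_1^t\alpha_{\lfloor v\rfloor}(x)\,dv,$$
and put $f=f_1+u$ as in the previous proof. Write $\Psi(x,2^{-t})=\Psi_t(x)$. Then
$$\varphi_r=f+\Psi(\cdot,r)(1+e_r),\qquad\|e_r\|_0\le C2^{-\gamma_0\sqrt{\log_2(1/r)}}.\tag{14}$$
At almost every $x$, as $r\to0$,
$$\Psi(x,\tau r)/\Psi(x,r)\to\tau^{\alpha(x)},\qquad\Psi(x,r)=r^{\alpha(x)+o(1)}.\tag{15}$$

Fix such an $x\in E_s$, and let $r_n$ be any of the three sequences $\delta_n$, $\tau\delta_n$, $\tau^2\delta_n$. Since $f$ is bounded, Bernstein's inequality gives, for $\eta>0$ and large $n$,
$$\mathbb P\big(|\varphi_{n,r_n}(x)-\varphi_{r_n}(x)|>\eta\Psi(x,r_n)\big)\le2\exp\big(-\eta^2nr_n^d\Psi(x,r_n)^2/C\big).$$
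By (15) and the bandwidth condition, these probabilities are summable. By Fubini's theorem, almost surely, for almost every $x\in E_s$,
$$\varphi_{n,r_n}(x)=f(x)+\Psi(x,r_n)\big(1+e_{r_n}(x)+o(1)\big).$$
Wherever $e_{r_n}(x)\to0$ for the three sequences, the quantities $D_{n,\delta_n}(x)$ and $D_{n,\tau\delta_n}(x)$, divided by $\Psi(x,\delta_n)$, tend to $\tau^{\alpha(x)}-1$ and $\tau^{\alpha(x)}(\tau^{\alpha(x)}-1)$. So $\widehat\alpha_{n,x}\to\alpha(x)$ there.

By (14), $e_{r_n}\to0$ in measure. Passing to almost everywhere convergent subsequences proves (a). If $(\delta_n)$ is sparse, the bounds (14) are summable over the distinct values of $r_n$. Then $e_{r_n}\to0$ almost everywhere, which proves (b). □

We turn to the line. The first task is to remove the sampling noise without any assumption on $\mu$.

**Lemma 4.4.** *Under the hypotheses of Theorem 3.3, $D_{\tau r}/D_r\to\Lambda:=\tau^\alpha$ in measure on $E$. The limit is taken as $r\to0$ in case (i), and along $r=\tau^{-k}$ in case (ii). In particular, $\lambda(E\cap\{D_r=0\})\to0$.*

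*Proof of Lemma 4.4.* For each small radius $r$ under consideration there is $n=n(r)\to\infty$ with $|r-\delta_n|=O(1/n)$. In case (i), take the last $n$ with $\delta_n\ge r$. It suffices to show that every sequence of such radii has a subsequence along which the conclusion holds. By (3), we may thus assume that $\widehat\alpha_{n,x}\to\alpha(x)$ in probability, for almost every $x\in E$, along the corresponding $n$.

Fix such an $x$ which is not an atom. Put $s_n^2=n\mu(B_{\tau^2\delta_n}(x))$ and
$$Y_n=2n\delta_nD_{n,\delta_n}(x),\qquad L_n=2n\delta_nD_{n,\tau\delta_n}(x)-\Lambda(x)Y_n.$$
The estimator is 0 when $B_{\tau^2\delta_n}(x)$ contains no observation, so $s_n\to\infty$.

We have $L_n=\sum_{i\le n}\xi_n(X_i)$, where $\xi_n$ vanishes outside that ball. On the inner ball and the two annuli it takes the values
$$(1-\tau^{-1})(\Lambda-\tau^{-1}),\qquad\tau^{-1}(\tau^{-1}-1-\Lambda),\qquad\tau^{-2},$$
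none of which is zero. As the mass of the ball tends to 0, the variance of $L_n$ is comparable to $s_n^2$. By Lyapunov's theorem, $L_n$ is asymptotically normal after standardization. So $L_n/s_n$ does not tend to 0 in probability along any subsequence.

On the other hand, $L_n=o_{\mathbb P}(1)Y_n$ by hypothesis, and $Y_n=\mathbb EY_n+O_{\mathbb P}(s_n)$. It follows that $|\mathbb EY_n|/s_n\to\infty$, and then that $\mathbb EL_n/\mathbb EY_n\to0$. Thus, almost everywhere on $E$,
$$n\delta_n|D_{\delta_n}|\to\infty,\qquad D_{\tau\delta_n}/D_{\delta_n}\to\Lambda.$$
Finally, $\int|\mu(B_r(x))-\mu(B_\delta(x))|\,dx=2|r-\delta|$. Replacing $\delta_n$ by $r$ therefore changes $n\delta_nD_{\delta_n}$ and $n\delta_nD_{\tau\delta_n}$ by quantities bounded in $L^1(\mathbb R)$. The lemma follows. □

*Proof of Theorem 3.3.* Let $F$ be the distribution function of $\mu$, and define
$$\Delta_hG(t)=\frac{G(t+\tau h)-G(t-\tau h)}{\tau h}-\frac{G(t+h)-G(t-h)}h.$$
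Then $\Delta_rF=2D_r$ almost everywhere, and $\Delta_h$ annihilates polynomials of degree at most 2.

Fix $t$ and $h>0$. By Lemma 4.4 and the continuity of translations in measure,
$$D_{\tau\rho h}(x+\rho t)/D_{\rho h}(x+\rho t)\to\Lambda(x)$$
in measure on $E$, as $\rho h\to0$ through the radii allowed in that lemma. We shall extract a sequence $\rho_k\to0$ along which the convergence holds almost everywhere. For a fixed $x$ we then write $\Lambda=\Lambda(x)>1$ and $F_k(t)=F(x+\rho_kt)$, so that for large $k$
$$\Delta_{\tau h}F_k(t)=\Lambda_k(t,h)\,\Delta_hF_k(t),\qquad\Delta_hF_k(t)\ne0,\qquad\Lambda_k(t,h)\to\Lambda.\tag{16}$$
We must prove that $\Lambda=\tau^2$.

*Case (i).* By Fubini's theorem and a subsequence, we may assume that, for almost every $x\in E$, (16) holds for almost every $(t,h)$. Negative $h$ are allowed, since $\Delta_{-h}=\Delta_h$. Solve (16) for the value at $y=t+\tau^2h$. For $G=F_k-P$, with $P$ any polynomial of degree at most 2, this gives
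$$G(y)=\sum_{i=1}^5c_{i,k}(y,h)\,G(y-b_ih).\tag{17}$$
The $b_i$ are fixed numbers between $b_-=\tau^2-\tau$ and $b_+=2\tau^2$, and the coefficients converge almost everywhere to constants $c_i$.

Put $\zeta=b_-/(4b_+)$ and $\varepsilon_0=\zeta/10\le1/80$. Let $\sigma_k$ be the infimum of the $\sigma>0$ such that, for some $P$, we have $|F_k-P|\le\sigma$ on $[0,1]$ outside a set of measure at most $\varepsilon_0$. If $\sigma_k=0$, then $\Delta_hF_k(t)$ vanishes on at least half of $[\frac13,\frac23]\times(0,\frac1{3\tau})$. So $\sigma_k>0$ for large $k$, by (16). Choose $P_k$ so that $G_k=(F_k-P_k)/\sigma_k$ satisfies $|G_k|\le2$ on $[0,1]$ outside a set of measure at most $\varepsilon_0$.

This bound propagates. If $y\in[\frac12,1+\zeta]$ and $h\in[\frac1{4b_+},\frac1{2b_+}]$, the five points $y-b_ih$ lie in $[0,1]$. The $h$ for which one of them is exceptional have measure at most $5\varepsilon_0/b_-=1/(8b_+)$, which is half of the available length. For $y$ outside a set of measure $o(1)$, one of the remaining $h$ satisfies (17) with $|c_{i,k}|\le|c_i|+1$ for all $i$. The same argument applies to the left, with negative $h$. Hence $G_k$ is bounded by a constant on $[-\zeta,1+\zeta]$, outside a set of measure $o(1)$. Repeating the argument on other unit intervals gives such a bound on every compact interval.

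Truncate $G_k$ at this bound on $[-1-b_+,2]$, and call the result $\tilde G_k$. Then
$$\tilde G_k(y)-\sum_ic_i\tilde G_k(y-b_ih)\to0\qquad\text{in }L^1([-1,2]\times[0,1]).$$
We use the classical averaging argument for linear functional equations. Integrating against a smooth probability density in $h$, supported in $(0,1)$, shows that $\tilde G_k$ is within $o(1)$ in $L^1[-1,2]$ of a sequence bounded in every $C^j$. A subsequence therefore converges in $L^1[-1,2]$ to a smooth function $G$. This function satisfies $\Delta_{\tau h}G=\Lambda\Delta_hG$ on $[0,1]$ for small $h>0$.

Since $\Delta_hG=\frac13(\tau^2-1)h^2G'''+O(h^4)$, we obtain $(\tau^2-\Lambda)G'''=0$ on $[0,1]$. If $G$ were a polynomial of degree at most 2 there, we would have $|F_k-P_k-\sigma_kG|\le\sigma_k/2$ outside a set of measure $o(1)$. This contradicts the definition of $\sigma_k$. Hence $\Lambda=\tau^2$.

*Case (ii).* Write $\tau=p/q$ in lowest terms. Fix a large $m$ and put $h_j=p^jq^{m-j}$ for $0\le j\le m$. Take for $(\rho_k)$ a subsequence of $(q^{-m}\tau^{-k})$ such that, for almost every $x\in E$, (16) holds for all $t\in\mathbb Z$ and $h=h_0,\dots,h_{m-2}$. We discard the null sets arising from all values of $m$.

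Let $T$ be the shift on sequences indexed by $\mathbb Z$. For $0\le j<m$ we have $\Delta_{h_j}=P_j(T)$, where
$$P_j(z)=\frac{z^{h_{j+1}}-z^{-h_{j+1}}}{h_{j+1}}-\frac{z^{h_j}-z^{-h_j}}{h_j}.$$
Write $P_j=PR_j$, where $P$ is a greatest common divisor of these Laurent polynomials, and put $v_k=P(T)F_k$.

The case $h=h_0$ of (16) is the recurrence $(R_1-\Lambda_kR_0)(T)v_k=0$. The exponents of $R_0$ lie strictly between the extreme exponents of $R_1$. So the recurrence can be solved in both directions, with coefficients bounded as $k\to\infty$. Divide $v_k$ by its maximum modulus on an integer interval containing the exponents of $R_1$. This maximum is nonzero by (16). A diagonal subsequence converges to a nonzero sequence annihilated by all the operators $(R_{j+1}-\Lambda R_j)(T)$, $0\le j\le m-2$.

By Bézout's identity, these Laurent polynomials have a common root $z\in\mathbb C\setminus\{0\}$. As the $R_j$ have no common root, $R_j(z)=\Lambda^jR_0(z)\ne0$. Consequently
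$$P_{j+1}(z)=\Lambda P_j(z)\quad(0\le j\le m-2),\qquad(P_2/P_1)(z)=\Lambda,\tag{18}$$
where the quotient is understood as a rational function. Since $P_j(1/z)=-P_j(z)$, we may assume that $|z|\ge1$.

Put $s_j=z^{h_j}$ and $y_j=s_j-1/s_j$. By (18), $y_j=A\tau^j+B(\tau\Lambda)^j$ for some $A,B$ and all $0\le j\le m$. Thus $|y_j|+|y_{j+1}|$ is comparable to $|A|\tau^j+|B|(\tau\Lambda)^j$, with constants depending only on $\tau$ and $\Lambda$. In particular,
$$|s_m|-1\le|y_m|\le C(|y_{m-1}|+|y_{m-2}|)\le C|s_m|^{1/\tau}.$$
So $|s_m|\le C$, and then $|y_j|\le C\tau^{j-m}$ for all $j$.

For $j\le4$ we can therefore write $s_j=\epsilon_je^{w_j}$, with $\epsilon_j=\pm1$ and $w_j=O(\tau^{-m})$. For large $m$, the identity $s_{j+1}^q=s_j^p$ gives $w_{j+1}=\tau w_j$ and $\epsilon_{j+1}^q=\epsilon_j^p$. As $p$ and $q$ are not both even, $\epsilon_1=\epsilon_2=\epsilon_3$. With $S(w)=\sinh(w)/w$, the last equality in (18) becomes
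$$\Lambda=\frac{S(\tau^2w)-S(\tau w)}{S(\tau w)-S(w)}\bigg|_{w=w_1}.$$
The quotient extends holomorphically to $w=0$, where it equals $\tau^2$. Letting $m\to\infty$ gives $\Lambda=\tau^2$. □

## 5. EXAMPLES

### 5.1. A nearly uniform density with a constant exponent below 2

In Theorem 3.2 take $d=2$, $f_0=1$, $C_x=1$ and a constant $\alpha\in(0,2)$. We obtain a Hölder density, as close to the uniform one as we wish, such that
$$\varphi_{2^{-k}}(x)=f(x)+2^{-k\alpha}(1+o(1))\qquad\text{for almost every }x\in Q.$$
For $\alpha=1/2$, this is the behaviour found at the origin in the first example of [3]. Here it occurs, along dyadic radii, at almost every point.

A power of $\delta$ is the best possible order for the exceptional set in (2). Indeed, let $\chi$ be a smooth probability density supported in the interior of $Q$. Then
$$\int\chi(\varphi_\delta-f)=\int f(M_\delta\chi-\chi)=O(\delta^2).$$
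For small $\delta$, the non-exceptional points contribute at least $\delta^\alpha/2$ to the left side. Since $f$ is bounded, the exceptional set has measure at least a constant times $\delta^\alpha$. This applies to every bounded density satisfying (2) with these $\alpha$ and $C_x$. We have not determined the best exponent $\gamma$.

### 5.2. A lacunary series on the line

Theorem 3.3 needs some condition preventing the bandwidths from skipping scales. Let $\tau=2$ and $\alpha\in(0,2)$, and choose $s\in(0,\pi/2)$ with $2\cos s\,(1+\cos s)=2^\alpha$. Put
$$m_k=2^{k^2},\qquad r_k=\frac s{2\pi m_k},\qquad f(x)=1+\sum_{k\ge1}\frac{\cos(2\pi m_kx)}{m_k}\quad(0\le x\le1).$$
Averaging over $B_r(x)$ multiplies the $k$th term by $\sin(2\pi m_kr)/(2\pi m_kr)$. The other terms contribute $O(4^{-k}/m_k)$ to $D_{r_k}$ and $D_{2r_k}$. So, at interior points, with $a=(\cos s-1)\sin(s)/s\ne0$,
$$m_kD_{r_k}(x)=a\cos(2\pi m_kx)+O(4^{-k}),\qquad m_kD_{2r_k}(x)=2^\alpha a\cos(2\pi m_kx)+O(4^{-k}).$$
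For almost every $x$ we have $|\cos(2\pi m_kx)|\ge k^{-2}$ for large $k$. Let $\delta_n\to0$ take its values among the $r_k$, with $n\delta_n^4\ge\ln n$ for large $n$. Bernstein's inequality, used as in the proof of Theorem 3.1, gives $\widehat\alpha_{n,x}\to\alpha$ almost surely, for almost every $x\in[0,1]$.
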